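# Bisimulation-Invariant MSO Has No Effective Syntax over Finite Interpretations with Inverse Roles, Nominals and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the properties of finite interpretations that are invariant for the bisimulations of Divroodi and Nguyen. Their 32 description logics extend $\mathcal{ALC}_{reg}$ with any choice of inverse roles ($I$), nominals ($O$), qualified number restrictions ($Q$), the universal role and local reflexivity. Fix a finite signature with a role name and an individual name. When $I$, $O$ and $Q$ are all present, we prove that the invariant fragment of monadic second-order logic (MSO) has no recursively enumerable syntax. This rules out a Janin–Walukiewicz theorem for these features over finite interpretations. The result holds in two strong forms. First, no recursively enumerable set of invariant MSO formulas expresses even all invariant first-order properties. Second, invariant MSO still has no such syntax on interpretations of sufficiently large bounded treewidth, even if sets of edges may be quantified. Over all finite interpretations, an effective syntax does exist once arbitrary binary relations may be quantified. For the other 28 choices of features, the invariant first-order properties are exactly the Boolean combinations of concept assertions without regular roles. Finally, $I$ and $Q$ alone already give an invariant MSO property that these logics cannot express even with fixpoints.

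## 1 Introduction

Description logics (DLs) describe a domain by means of concepts, roles and named individuals. A DL cannot tell bisimilar objects apart, and this fact is used to compare DLs, to minimize interpretations and to learn concepts. Divroodi and Nguyen [7] defined a notion of bisimulation for every extension $\mathcal L_\Phi$ of $\mathcal{ALC}_{reg}$ by a set of features $\Phi\subseteq\{I,O,Q,U,\mathsf{Self}\}$. They proved that all concepts of $\mathcal L_\Phi$ are invariant for it. All five features occur in the ontology language OWL 2.

The converse problem is to find a logic that expresses *every* invariant property definable in some classical logic. For ordinary bisimulation it is solved. The invariant part of first-order logic (FO) is modal logic [19], and the invariant part of monadic second-order logic (MSO) is the modal $\mu$-calculus [9]. Both theorems hold over finite structures, by results of Rosen [17] and of Colcombet, Doumane and Kuperberg [4].

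We consider this problem for the bisimulations of [7]. The logics $\mathcal L_\Phi$ contain transitive closure, so MSO is a natural yardstick for them. The minimization algorithms and learning methods of [7] work on finite interpretations, so we work in the finite.

The closest earlier results are the following.

- Lutz, Piro and Wolter [12] characterized DLs up to $\mathcal{ALCQIO}$ inside FO over arbitrary interpretations.
- Otto [15, 16] extended Rosen's theorem to inverse, global and counting modalities. The note [16] also discusses work of Lukas and of Ahvonen et al. [1] on combinations of these features. Nominals and $\mathsf{Self}$ are not treated there.
- Finite linear orders give a well-known counterexample to the characterization of two-variable logic by pebble games. Hauke and Wałęga [8] used them to show that two-variable logic with counting misses some FO properties that are invariant under colour refinement. Such an example refutes one candidate logic. It leaves open whether further constructors, in particular recursive ones, repair it.

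We answer the following questions for finite interpretations of a finite signature with a role name and an individual name. No role axioms are imposed.

- Does invariant MSO have an effective syntax when $\{I,O,Q\}\subseteq\Phi$? No. No recursively enumerable (r.e.) set of invariant MSO formulas even covers invariant FO (Theorem 3.1).
- Does it help to bound the treewidth, or to quantify over sets of edges? No, once the bound exceeds a fixed constant (Theorem 3.2).
- Does it help to quantify over arbitrary binary relations? Yes (Proposition 3.8).
- What happens to invariant FO for the other 28 sets $\Phi$? It is captured by concept assertions (Theorem 4.1).
- Do fixpoints capture invariant MSO when $I$ and $Q$ are present without nominals? No (Theorem 5.1).

The main proofs hide a word in an interpretation. FO or MSO can read the word, but bisimulation sees only certain numbers of successors. If these numbers are uneven, every element becomes recognizable, and so any statement about the word is invariant. If they are even, the word is invisible. We arrange that the existence of a word with even numbers is undecidable, while MSO stays decidable on the interpretations used.

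Using a decidable theory to refute an effective syntax is an idea of Stolboushkin and Taitslin [18]. The doubling in Section 3.2 is in the spirit of [3]. That comparing cardinalities makes logic on words undecidable is known [10].

Section 2 fixes the notation. Section 3 proves the main results, and Section 4 treats the other 28 sets of features. Section 5 concerns fixpoints, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Description Logics and Bisimulations

A *signature* is a finite set of concept names, role names and individual names. **All interpretations in this paper are finite.** Let $\Phi\subseteq\{I,O,Q,U,\mathsf{Self}\}$. We abbreviate $\{I,Q\}$ to $IQ$, and so on. The *basic roles* are the role names and, if $I\in\Phi$, their inverses.

The concepts of $\mathcal{ALC}_\Phi$ are built from $\top$ and concept names by $\neg$, $\sqcap$ and $\exists R.C$, where $R$ is a basic role. The features $O$, $Q$, $U$ and $\mathsf{Self}$ add $\{a\}$, ${\geq}m\,R.C$, $\exists U.C$ and $\exists r.\mathsf{Self}$, respectively. The semantics is standard, and $\sqcup$ and ${=}m\,R.C$ are abbreviations. The logic $\mathcal L_\Phi$ also allows regular expressions with tests as roles in $\exists R.C$.

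**Definition 2.1 (Bisimulation [7]).** A non-empty relation $Z\subseteq\Delta^{\mathcal I}\times\Delta^{\mathcal I'}$ is a *$\Phi$-bisimulation* if $Z(a^{\mathcal I},a^{\mathcal I'})$ holds for every individual name $a$, and $Z(u,u')$ implies the following for all basic roles $R$, role names $r$ and individual names $a$:

- $u$ and $u'$ satisfy the same concept names;
- each $R$-successor of $u$ is $Z$-related to an $R$-successor of $u'$, and conversely;
- if $O\in\Phi$, then $u=a^{\mathcal I}$ iff $u'=a^{\mathcal I'}$;
- if $Q\in\Phi$, then $Z$ contains a bijection between the $R$-successors of $u$ and those of $u'$;
- if $\mathsf{Self}\in\Phi$, then $r^{\mathcal I}(u,u)$ iff $r^{\mathcal I'}(u',u')$.

If $U\in\Phi$, then $Z$ must also be total and surjective. ■

The condition for $Q$ is the form given in [7] for finitely branching interpretations. A $\Phi$-bisimulation is a $\Psi$-bisimulation for every $\Psi\subseteq\Phi$. We use two results of [7, Section 3]: bisimilarity is an equivalence relation, and elements related by a $\Phi$-bisimulation satisfy the same concepts of $\mathcal L_\Phi$.

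Call two elements *$IQ$-equivalent* if they satisfy the same $\mathcal{ALC}_{IQ}$ concepts. Within one or two given interpretations there are finitely many equivalence classes, so each class is defined there by a single concept.

### 2.2 Invariance and Effective Syntax

We use five classical logics, each of which translates effectively into the next:

- FO, with individual names as constants;
- FO(TC), which adds the transitive closure of definable binary relations;
- MSO;
- $\mathrm{MSO}_2$, which may also quantify over subsets of $r^{\mathcal I}$ for role names $r$;
- dyadic second-order logic, which may quantify over all unary and binary relations.

A *formula* has no free variable except possibly the individual variable $x$.

**Definition 2.2 (Invariance).** Let $\mathcal K$ be a class of interpretations. A formula $\varphi$ is *$\Phi$-invariant on $\mathcal K$* if $\mathcal I\models\varphi(u)\Leftrightarrow\mathcal I'\models\varphi(u')$ whenever $\mathcal I,\mathcal I'\in\mathcal K$ and some $\Phi$-bisimulation between them relates $u$ to $u'$. ■

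**Definition 2.3 (Effective Syntax).** The $\Phi$-invariant fragment of a logic has an *effective syntax on $\mathcal K$* if there is an r.e. set $F$ of its formulas, all $\Phi$-invariant on $\mathcal K$, such that each of its formulas that is $\Phi$-invariant on $\mathcal K$ is equivalent on $\mathcal K$ to a member of $F$. ■

When $\mathcal K$ is not mentioned, invariance and equivalence refer to all finite interpretations. A DL with a decidable syntax and a computable translation into MSO yields an r.e. set of MSO formulas. This covers $\mathcal L_\Phi$, its extension by fixpoints, and its extension by any finite number of MSO-definable constructors.

### 2.3 Words and Transductions

A word is viewed as a finite linear order with one unary predicate for each letter. By the Büchi–Elgot–Trakhtenbrot theorem, MSO sentences define regular languages, and their validity on words is decidable [11].

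An *FO transduction* maps a structure $A$ to a structure whose domain is a disjoint union of a fixed number of FO-definable subsets of $A$, and whose relations and constants are FO-definable in $A$. An MSO sentence about the output can be effectively *pulled back* to an MSO sentence about $A$ with the same truth value. FO sentences pull back to FO sentences [5].

## 3 The Case with $I$, $O$ and $Q$

In this section $\{I,O,Q\}\subseteq\Phi$, and the signature contains a role name $r$ and an individual name $a$.

**Theorem 3.1.** *Let $F$ be an r.e. set of $\Phi$-invariant MSO formulas. Then some $\Phi$-invariant FO sentence is equivalent to no member of $F$.*

**Theorem 3.2.** *There is a constant $t_0$ with the following property. Let $\mathcal K$ contain all interpretations of pathwidth at most $t_0$, and let $F$ be an r.e. set of $\mathrm{MSO}_2$ formulas that are $\Phi$-invariant on $\mathcal K$. Then some $\Phi$-invariant FO(TC) sentence is equivalent on $\mathcal K$ to no member of $F$.*

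The following corollary is immediate from these theorems.

**Corollary 3.3.** *The $\Phi$-invariant fragments of FO, FO(TC), MSO and $\mathrm{MSO}_2$ have no effective syntax. For $t\ge t_0$, the last three have none on the interpretations of treewidth at most $t$.*

### 3.1 A Criterion

We first work with several roles, and then encode them by the single role $r$.

**Definition 3.4 (System).** A *system* is an interpretation whose signature consists of role names $R_1,\dots,R_k$. It is *discrete* if each element is the only instance of some $\mathcal{ALC}_{IQ}$ concept.

Two systems are *alike* if their domains have partitions $V_1,\dots,V_m$ and $V'_1,\dots,V'_m$ with $|V_i|=|V'_i|$ for which there are numbers $d(R,i,j)$ as follows. For every role name or inverse $R$, each element of $V_i$ has exactly $d(R,i,j)$ $R$-successors in $V_j$, and each element of $V'_i$ has exactly $d(R,i,j)$ $R$-successors in $V'_j$. ■

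Let $\mathcal S$ be a system with domain $V$. The undirected graph $G(\mathcal S)$ has *core vertices* $(v,i)$ for $v\in V$ and $1\le i\le k+2$. We call $V\times\{i\}$ *layer $i$*. The edges are as follows:

- $(v,k+2)$ is joined to $(v,i)$ for every $i\le k+1$;
- for $i\le k$, the vertex $(u,i)$ is joined to $(v,k+1)$ iff $R_i(u,v)$;
- each $(v,i)$ is joined to $i$ new leaves.

We regard the edges as a symmetric relation $r$. Core vertices have degree at least 2, so layer $i$ is defined by the concept $K_i=({=}i\,r.({=}1\,r.\top))$.

The interpretation $J(\mathcal S)$ consists of $G(\mathcal S)$ and a new element $o$, with an $r$-edge from $o$ to every vertex. All individual names denote $o$. All concept names and all other role names are empty.

Conversely, let $D=\neg\{a\}\sqcap\exists r^-.\{a\}$. For an interpretation $\mathcal I$, let $\mathcal I|_D$ be the directed graph induced by $r^{\mathcal I}$ on $D^{\mathcal I}$. Thus $J(\mathcal S)|_D=G(\mathcal S)$.

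**Lemma 3.5.**

1. *If $\mathcal S$ and $\mathcal S'$ are alike, then there is a $\Phi$-bisimulation between $J(\mathcal S)$ and $J(\mathcal S')$.*
2. *Suppose $\mathcal S$ is discrete, $\mathcal I|_D\cong G(\mathcal S)$, and there is a $\Phi$-bisimulation between $\mathcal I$ and $\mathcal I'$. Then $\mathcal I'|_D\cong G(\mathcal S)$.*
3. *$G(\mathcal S)$ determines $\mathcal S$ up to isomorphism. For each FO or FO(TC) sentence $\theta$ about systems, there is a sentence $\theta^J$ of the same logic that holds in $\mathcal I$ iff $\mathcal I|_D\cong G(\mathcal S)$ for some $\mathcal S\models\theta$.*

*Proof.* Consider the first assertion. Partition $J(\mathcal S)$ into $\{o\}$, the sets $V_j\times\{i\}$, and the sets of leaves attached to each $V_j\times\{i\}$. Partition $J(\mathcal S')$ likewise. Corresponding classes have equal size. The number of successors or predecessors that an element of one class has in another depends only on the two classes, and is the same on both sides. There are no loops. Hence relating all elements of corresponding classes gives a bisimulation for all five features.

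Consider the second assertion. Put $G=\mathcal I|_D$ and $G'=\mathcal I'|_D$. Let $C$ be an $\mathcal{ALC}_{IQ}$ concept over $r$, and let $C^D$ be its relativization to $D$. Then $C$ has exactly $m$ instances in $G$ iff $a^{\mathcal I}$ satisfies ${=}m\,r.(D\sqcap C^D)$. By invariance of concepts,

$$|C^G|=|C^{G'}|\quad\text{for every }\mathcal{ALC}_{IQ}\text{ concept }C\text{ over }r.\tag{1}$$

Next we translate concepts over $\mathcal S$ into concepts over $r$, reading $\exists$ as ${\geq}1$:

$$\begin{aligned}
\top^\circ&=K_{k+2},\qquad(\neg C)^\circ=K_{k+2}\sqcap\neg C^\circ,\qquad(C_1\sqcap C_2)^\circ=C_1^\circ\sqcap C_2^\circ,\\
({\geq}m\,R_i.C)^\circ&=K_{k+2}\sqcap\exists r.\big(K_i\sqcap{\geq}m\,r.(K_{k+1}\sqcap\exists r.C^\circ)\big),\\
({\geq}m\,R_i^-.C)^\circ&=K_{k+2}\sqcap\exists r.\big(K_{k+1}\sqcap{\geq}m\,r.(K_i\sqcap\exists r.C^\circ)\big).
\end{aligned}$$

By induction, $C^\circ$ defines $C^{\mathcal S}\times\{k+2\}$ in $G(\mathcal S)$. If $C$ defines $\{v\}$, then $K_i\sqcap\exists r.C^\circ$ defines $\{(v,i)\}$ for $i\le k+1$. So every core vertex of $G$ is alone in its $IQ$-equivalence class within $G$. Every edge of $G$ has a core endpoint.

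For $u\in G$, let $C_u$ define the class of $u$ in both $G$ and $G'$. By (1), there is a bijection $f:G\to G'$ that preserves classes. Let $u,v\in G$.

- Case $v$ is alone in its class: then $f(v)$ is alone too. So $r(u,v)$ holds iff $u$ satisfies $\exists r.C_v$, iff $f(u)$ does, iff $r(f(u),f(v))$ holds.
- Case $u$ is alone in its class: argue in the same way with $\exists r^-.C_u$.
- Otherwise $C_u\sqcap\exists r.C_v$ is empty in $G$, and by (1) it is empty in $G'$. So neither $r(u,v)$ nor $r(f(u),f(v))$ holds.

Hence $f$ is an isomorphism.

For the third assertion, the layers are FO-definable. So FO can state that a graph has the shape $G(\mathcal S)$ for some system with $k$ roles, and can define that system on layer $k+2$. Relativize this statement and the translation of $\theta$ to $D$. ■

**Lemma 3.6.** *Let $H$ be an r.e. set that is not decidable, and let $\Lambda$ be FO or FO(TC). Suppose that from each $m$ one can compute an FO sentence $\lambda$ about words, and FO transductions $w\mapsto\mathcal S(w)$ and $w\mapsto\mathcal S'(w)$ from the words satisfying $\lambda$ to systems, such that:*

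- *(C1) the class of systems isomorphic to some $\mathcal S(w)$ is definable in $\Lambda$, and contains no $\mathcal S'(w)$;*
- *(C2) if $m\notin H$, then every $\mathcal S(w)$ is discrete;*
- *(C3) if $m\in H$, then $\mathcal S(w)$ and $\mathcal S'(w)$ are alike for some $w\models\lambda$.*

*Let $\mathcal K$ contain all $J(\mathcal S(w))$ and $J(\mathcal S'(w))$, for all $m$. Let $F$ be an r.e. set of MSO formulas that are $\Phi$-invariant on $\mathcal K$. Then some $\Phi$-invariant sentence of $\Lambda$ is equivalent on $\mathcal K$ to no member of $F$.*

*If all roles of these systems are partial functions, then $F$ may consist of $\mathrm{MSO}_2$ formulas.*

*Proof.* Suppose that every $\Phi$-invariant sentence of $\Lambda$ is equivalent on $\mathcal K$ to a member of $F$. We claim that $m\notin H$ iff some $\psi\in F$ satisfies

$$J(\mathcal S(w))\models\psi(o)\ \text{ and }\ J(\mathcal S'(w))\not\models\psi(o)\qquad\text{for all }w\models\lambda.\tag{2}$$

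Let $m\notin H$, and let $\theta$ define the class in (C1). By (C2) and Lemma 3.5(2), the sentence $\theta^J$ is $\Phi$-invariant on all finite interpretations. By (C1) and Lemma 3.5(3), it satisfies (2). So does the member of $F$ equivalent to it.

Let $m\in H$. By (C3) and Lemma 3.5(1), for some $w\models\lambda$ there is a $\Phi$-bisimulation between $J(\mathcal S(w))$ and $J(\mathcal S'(w))$. It relates $o$ to $o$, so no member of $F$ satisfies (2). This proves the claim.

Condition (2) is decidable from $m$ and $\psi$. Indeed, both interpretations are obtained from $w$ by FO transductions, with $o$ taken as a copy of the first position. So (2) is the validity on words of a computable MSO sentence. If the roles of the system are partial functions, then each edge of its encoding is determined by one element of the system and one of finitely many tags. A set of edges is then a finite tuple of sets of elements, so $\mathrm{MSO}_2$ formulas also pull back to MSO.

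It follows that the complement of $H$ is r.e., a contradiction. ■

### 3.2 Proof of Theorem 3.1

Let $H$ be the set of two-counter machines that halt when started with empty counters. It is r.e. and undecidable [13]. Fix a machine whose states are positive integers.

**Words.** We use the alphabet $\{g_1,g_2,z,c_1,c_2\}$. A configuration with state $q$ and counter values $i,j$ is written as the *block* $g_1g_2z^qc_1^ic_2^j$. The FO sentence $\lambda$ says the following:

- the word is a non-empty sequence of blocks, and the first is the initial configuration;
- the last block, and no other, has the halting state;
- each later block has the state that the machine prescribes, given the state of the preceding block and which of its counters are zero.

The updates of the counters are described by two FO-definable relations $\alpha$ and $\beta$. Suppose that position $i$ carries $g_e$ and lies in a block $B$ that is not the last.

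- The set $\alpha(i)$ consists of the positions of $c_e$ in $B$, together with $i$ if the step from $B$ increments counter $e$.
- The set $\beta(i)$ consists of the positions of $c_e$ in the next block, together with $i$ if the step from $B$ decrements counter $e$.

For all other positions, both sets are empty. Put $\delta(i)=|\alpha(i)|-|\beta(i)|$, and call the word *balanced* if $\delta$ is identically zero. A word satisfying $\lambda$ is balanced iff it lists a halting computation.

**Systems.** Let $w\models\lambda$ have length $n$. Let $X=\{1,\dots,n\}\times\{0,1\}$, with the lexicographic order $\preceq$. Both systems have domain $X\times\{0,1\}$, and we call $X\times\{h\}$ *sheet $h$*. For $R\subseteq X^2$, define

$$\widehat R=\big\{((p,h),(p',h')) : R(p,p')\Leftrightarrow h=h'\big\}.$$

Whatever $R$ is, each element has exactly $2n$ successors and $2n$ predecessors under $\widehat R$.

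We also define a relation $T_{\alpha,\beta}$ on $X$. The successors of $(i,0)$ are

$$\{(j,0):j\in\alpha(i)\}\ \cup\ \{(j,1):j\notin\beta(i)\},$$

and the successors of $(i,1)$ are all remaining elements of $X$. Every element has $n$ predecessors, one for each $i$. The element $(i,0)$ has $n+\delta(i)$ successors, and $(i,1)$ has $n-\delta(i)$. Let $T_0$ be the relation obtained in this way from empty $\alpha$ and $\beta$. Under $T_0$, every element has $n$ successors and $n$ predecessors.

The system $\mathcal S(w)$ has the following roles:

- $E=\widehat{X^2}$, which holds between elements of the same sheet;
- $L=\widehat{\preceq}$;
- for each letter $c$, the role $P_c=\widehat{X_c\times X}$, where $X_c=\{(i,0):w_i=c\}$;
- $T$, which is a copy of $T_{\alpha,\beta}$ on sheet 0 together with a copy of $T_0$ on sheet 1.

In $\mathcal S'(w)$, the roles $E$, $L$ and $P_c$ all equal $\widehat{X^2}$, and $T$ is a copy of $T_0$ on each sheet. Both maps are FO transductions with four copies of $w$.

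**Condition (C1).** Given a parameter $y$ in sheet 0, FO recovers $w$ from $\mathcal S(w)$. The elements $v=((i,0),0)$ are those with $E(y,v)$ and $P_c(v,v)$ for some $c$. They are ordered by $L$, and $P_c(v,v)$ holds iff $w_i=c$.

The other three copies of position $i$ are definable from $v$. The element $((i,1),0)$ is the next element of sheet 0 in the order $L$. For $u=(p,0)$, the element $(p,1)$ is the only $u'$ with $\neg E(u,u')$, $\neg L(u,u')$ and $\neg L(u',u)$.

Let $\theta$ say that, for some $y$, these formulas define a word $w\models\lambda$ and four functions on its positions that together form an isomorphism from $\mathcal S(w)$ onto the given system. This is an FO statement, because $\mathcal S(w)$ is given by an FO transduction. It defines the required class. The role $L$ is symmetric in every $\mathcal S'(w)$ and in no $\mathcal S(w)$, so (C1) holds.

**Condition (C2).** If the machine does not halt, then no $w\models\lambda$ is balanced. The concept $\neg({=}n\,T.\top)$ then defines a non-empty subset of sheet 0. Hence

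$$S=\exists E.\neg({=}n\,T.\top)$$

defines sheet 0. Let $p$ be the $j$-th element of $X$. Then $(p,0)$ has $2n-j+1$ $L$-successors in sheet 0, and $(p,1)$ has $j-1$. So each element is the only instance of a concept $S\sqcap({=}m\,L.S)$ or $\neg S\sqcap({=}m\,L.S)$.

**Condition (C3).** If the machine halts, take a balanced $w\models\lambda$. In both systems, every element has $n$ successors and $n$ predecessors under $T$, and $2n$ of each under every other role. So the systems are alike, with a single class.

Theorem 3.1 now follows from Lemma 3.6. ■

### 3.3 Proof of Theorem 3.2

The previous construction needs dense relations. Here we use a cycle instead, and obtain undecidability from periodicity.

Consider words whose letters are subsets of $\{1,\dots,\kappa\}$, and identify the positions of a word of length $n$ with $\mathbb Z_n=\{0,\dots,n-1\}$. *Track $i$* is the set $B_i$ of positions whose letter contains $i$. We only consider words with $n\ge3$ and $|B_i|\ge2$ for all $i$.

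Track $i$ cuts the cycle $\mathbb Z_n$ into *$i$-intervals*, each running from an element of $B_i$ to just before the next. A word is *uniform* if, for each $i$, all $i$-intervals have the same length $p_i$.

**Lemma 3.7.** *Let $H$ be an r.e. set of positive integers. There are a number $\kappa$ and a computable sequence of FO sentences $\lambda_m$ such that $m\in H$ iff some uniform word with $\kappa$ tracks satisfies $\lambda_m$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [6], membership of $m$ in $H$ is the solvability in positive integers of a fixed polynomial equation with parameter $m$. Multiplication can be eliminated by the identities

$$y^2+y=\operatorname{lcm}(y,y+1),\qquad(y+y')^2=y^2+y'^2+2yy'.$$

With auxiliary variables, we obtain a finite set of constraints of the forms $y=c$, $\ y+y'=y''$ and $\operatorname{lcm}(y,y')=y''$. Only one constant $c$ depends on $m$.

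Use a separate track for each occurrence of a variable in a constraint. Besides $n\ge3$ and $|B_i|\ge2$, the sentence $\lambda_m$ states the following.

- For tracks $i,j$ of the same variable: each $i$-interval contains exactly one element of $B_j$.
- For $y=c$, on track $i$: some two consecutive elements of $B_i$ are at distance $c$.
- For $y+y'=y''$, on tracks $i,j,l$: there are positions $u<v<z$ such that $u,v$ are consecutive in $B_i$, $\ v,z$ are consecutive in $B_j$, and $u,z$ are consecutive in $B_l$.
- For $\operatorname{lcm}(y,y')=y''$, on tracks $i,j,l$: $B_l=B_i\cap B_j$.

In a uniform word these statements imply, respectively, $p_i=p_j$, $\ p_i=c$, $\ p_i+p_j=p_l$ and $\operatorname{lcm}(p_i,p_j)=p_l$. So the lengths $p_i$ form a solution.

Conversely, given a solution, let $n$ be three times the product of its values. Let $B_i$ consist of the multiples of the value of its variable. The only exception is the second track of a constraint $y+y'=y''$, which is shifted by $y$. The resulting word is uniform and satisfies $\lambda_m$. ■

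Fix an undecidable $H$ as in the lemma, and let $w\models\lambda_m$. The elements of $\mathcal S(w)$ are the positions of $w$ and one *centre* for each $i$-interval of each track $i$. All roles are functions defined on the positions:

- $s(u)=u+1\bmod n$;
- $f$ exchanges $0$ and $1$, and fixes every other position;
- $e_i(u)$ is the centre of the $i$-interval containing $u$.

The system $\mathcal S'(w)$ is the same, except that $f$ fixes every position. Both maps are FO transductions, with each centre taken as a copy of the first position of its interval.

**Condition (C1).** The positions are the elements with an $s$-successor. FO(TC) can say that $s$ is a single cycle on them, of length at least 3. Position $0$ is the only $u$ with $f(u)=s(u)$, so the order of $w$ is definable in FO(TC). Since $|B_i|\ge2$, we have $u\in B_i$ iff $e_i(u)\ne e_i(u-1)$. Hence FO(TC) recovers $w$, and can say that $w\models\lambda_m$ and that the system is isomorphic to $\mathcal S(w)$. The role $f$ distinguishes every $\mathcal S'(w)$ from these systems.

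**Condition (C2).** Let $m\notin H$, so that $w$ is not uniform. Write $\equiv$ for $IQ$-equivalence in $\mathcal S(w)$. Since $s$ and $f$ are functions, $u\equiv v$ implies $s(u)\equiv s(v)$ and $f(u)\equiv f(v)$ for all positions $u,v$. By the first implication, $\equiv$ restricted to $\mathbb Z_n$ is congruence modulo some divisor $p$ of $n$.

- Case $p=1$: all positions agree on the concepts $\exists e_i.({=}c\,e_i^-.\top)$. Then $w$ is uniform, a contradiction.
- Case $1<p<n$: from $0\equiv p$ we get $1=f(0)\equiv f(p)=p\equiv0$, a contradiction.

So $p=n$. The concept $\exists s.\top$ separates positions from centres, so each position $u$ is the only instance of some concept $C_u$. The centre $e_i(u)$ is the only instance of $\exists e_i^-.C_u$. Thus $\mathcal S(w)$ is discrete.

**Condition (C3).** If $m\in H$, take a uniform $w\models\lambda_m$. Use one class for the positions and one for the centres of each track. Each centre of track $i$ has $p_i$ predecessors under $e_i$, and $s$ and $f$ permute the positions in both systems. So the systems are alike.

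**Pathwidth.** For $u=1,\dots,n-2$, form a bag from the positions $0,u,u+1$ and their centres. This is a path decomposition of either system, with bags of size at most $3(\kappa+1)$. The encoding $J$ replaces each element by a bounded number of vertices, and joins only vertices that come from equal or adjacent elements. It also adds $o$, which we put in every bag. Since $\kappa$ is fixed, the pathwidth of all encodings is bounded by a constant $t_0$.

Theorem 3.2 now follows from Lemma 3.6. ■

### 3.4 Quantifying over Binary Relations

The next proposition shows that the first assertion of Corollary 3.3 does not extend from sets of edges to arbitrary binary relations. It adapts Otto's method of evaluating formulas on canonical representatives [14], and it needs no assumption on the features or the signature.

**Proposition 3.8.** *For every set $\Psi$ of features, the $\Psi$-invariant fragment of dyadic second-order logic has an effective syntax.*

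*Proof.* Given $\varphi$, let $\varphi^\dagger(x)$ say: among the pointed interpretations $(\mathcal J,v)$ that are $\Psi$-bisimilar to $(\mathcal I,x)$, one of minimum size satisfies $\varphi$. This property depends only on the bisimilarity class of $(\mathcal I,x)$. It is equivalent to $\varphi$ when $\varphi$ is invariant.

Only interpretations no larger than $\mathcal I$ matter, and these can be described by unary and binary relations on $\Delta^{\mathcal I}$. Bisimulations, the bijections required by $Q$, and comparisons of size also need only binary relations. So $\varphi^\dagger$ is a dyadic formula computable from $\varphi$, and the set of all $\varphi^\dagger$ is an effective syntax. ■

## 4 The Other 28 Cases

A *$\Phi$-formula* is a Boolean combination of assertions $C(x)$ and $C(a)$, where $C$ is an $\mathcal{ALC}_\Phi$ concept and $a$ is an individual name. Every $\Phi$-formula is a $\Phi$-invariant FO formula.

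**Theorem 4.1.** *If $\{I,O,Q\}\not\subseteq\Phi$, then every $\Phi$-invariant FO formula is equivalent to a $\Phi$-formula.*

Call $\Phi$ *complete* if this conclusion holds for every signature. Lemmas 4.2–4.4 use known methods, namely covers of high girth and boosting of degrees [1, 15, 16]. We prove them because we need several distinguished elements. Lemmas 4.5–4.7 then reach the remaining cases.

We treat $x$ and the individual names as *constants*. The constant $x$ may not occur in nominals, and an element is *named* if an individual name denotes it.

For $j\ge0$ and $t\ge1$, the *$(j,t)$-type* of an element is the set of $U$-free $\mathcal{ALC}_\Phi$ concepts that it satisfies and that have depth at most $j$ and numbers at most $t$. Nominals and $\exists r.\mathsf{Self}$ have depth 0. There are finitely many $(j,t)$-types, and each is defined by one such concept. The $(j+1,t)$-type amounts to the $(0,t)$-type together with the number of $R$-successors of each $(j,t)$-type, for each basic role $R$. These numbers are counted up to $t$ if $Q\in\Phi$, and up to 1 otherwise.

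Write $\mathcal I\equiv^\Phi_{j,t}\mathcal I'$ if each constant has the same $(j,t)$-type on both sides and, when $U\in\Phi$, both sides realize the same $(j,t)$-types. This relation has finitely many classes, each defined by a $\Phi$-formula. Moreover, a concept $\exists U.C$ holds everywhere or nowhere. Hence a formula is equivalent to a $\Phi$-formula iff some $\equiv^\Phi_{j,t}$ preserves its truth value.

### 4.1 The Case with $U$ and without $O$ and $\mathsf{Self}$

**Lemma 4.2.** *$IQU$ is complete.*

*Proof.* Let $\varphi$ be invariant. By Gaifman's theorem [11], $\varphi$ is a Boolean combination of local formulas around the constants and of sentences asserting that several far-apart elements satisfy a local formula. Let $\ell$ bound the radii. Let $q\ge1$ bound the quantifier ranks of the local formulas and the numbers of elements.

View the edges of $\mathcal I$ as triples $e=(u,r,v)$. Since free groups are residually finite, there is a finite group $\Gamma$ with elements $g_e$ such that no non-empty reduced word of length at most $2\ell+1$ in the $g_e$ is trivial. On $\Delta^{\mathcal I}\times\Gamma$, put an $r$-edge from $(u,\gamma)$ to $(v,\gamma g_e)$ for each $e=(u,r,v)$, and copy the concept names from $\mathcal I$. Every ball of radius $\ell$ is then a tree, with no loops or multiple edges.

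Let $\mathcal I^*$ consist of disjoint copies of this interpretation: $q$ copies, and one more for each constant $c$. Interpret $c$ in its own copy, by an element above $c^{\mathcal I}$. The projection $\mathcal I^*\to\mathcal I$ is an $IQU$-bisimulation.

Two such balls agree on FO formulas of rank $q$ if their centres have the same $(\ell,q+1)$-type. To see this, descend from the centres, lowering the depth of types by one at each step. At corresponding nodes, the numbers of $R$-neighbours of each type agree up to $q+1$. After discounting the parents, the numbers of $R$-children of each type agree up to $q$. This suffices for the $q$-round Ehrenfeucht–Fraïssé game.

Now let $\mathcal I\equiv^{IQU}_{\ell,q+1}\mathcal I'$. The constants lie in different components, so $\mathcal I^*$ and $\mathcal I'^*$ agree on the local formulas around them. Because there are at least $q$ copies, each sentence about far-apart elements holds iff some element satisfies its local formula. So $\mathcal I^*$ and $\mathcal I'^*$ agree on $\varphi$, and by invariance so do $\mathcal I$ and $\mathcal I'$. ■

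**Lemma 4.3.** *$QU$ is complete.*

*Proof.* A $QU$-invariant formula $\varphi$ is $IQU$-invariant, so it is preserved by $\equiv^{IQU}_{n,n}$ for some $n\ge1$. We call types for $QU$ *forward* and types for $IQU$ *two-way*.

The elements of $\mathcal I^\sharp$ are the pairs $(\pi,\sigma)$, where $\pi$ is a directed walk in $\mathcal I$ with at most $n$ edges and $\sigma$ is a word over $\{1,\dots,n\}$ of length at most $n$. Such a pair has the concept names of the last element $u$ of $\pi$. For each edge $e=(u,r,v)$ it has one $r$-successor $(\pi',\sigma')$. Here $\pi'$ is $\pi e$, with the first edge dropped if it is too long, and $\sigma'$ is $\sigma$ without its last letter, if it has one. A constant $c$ denotes the walk of length 0 at $c^{\mathcal I}$, paired with the empty word. Projection to the last element of the walk is a $QU$-bisimulation.

For $j\le n$, the *$j$-profile* of $(\pi,\sigma)$ has two parts. The first is $\min(j,n-|\sigma|)$. The second is the final segment of $\pi$ with $j$ edges, or all of $\pi$ if it is shorter, with each element replaced by its forward $(j,n)$-type.

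We show by induction that the $j$-profile determines the two-way $(j,n)$-type, independently of $\mathcal I$. This is clear for $j=0$. Let $j\ge1$.

- The $(j-1)$-profile of the successor along $(u,r,v)$ is determined by the $j$-profile, by $r$, and by the forward $(j-1,n)$-type of $v$. The forward $(j,n)$-type of $u$ gives the number of such $v$ of each type, up to $n$.
- There are no predecessors if $|\sigma|=n$ or $\pi$ has no edge, and the $j$-profile shows whether this is so. Otherwise, let $\pi^-$ be $\pi$ without its last edge. All predecessors use the role of that edge, and they include the $n$ pairs $(\pi^-,\sigma i)$. Any other predecessor differs from these only by an extra first edge, when $\pi$ has $n$ edges, or by having the empty word, when $\sigma$ is empty. As $j\le n$, all predecessors have the same $(j-1)$-profile, and the $j$-profile determines it.

Suppose $\mathcal I\equiv^{QU}_{2n,n}\mathcal I'$. Every walk with at most $n$ edges on one side has a counterpart on the other with the same roles and forward $(n,n)$-types. So $\mathcal I^\sharp$ and $\mathcal I'^\sharp$ realize the same $n$-profiles, and their constants have equal $n$-profiles. They therefore agree on $\varphi$, and so do $\mathcal I$ and $\mathcal I'$. ■

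**Lemma 4.4.** *$\{U\}$ and $IU$ are complete.*

*Proof.* Let $\Phi$ be one of these sets. By the preceding lemmas, a $\Phi$-invariant formula is preserved by some $\equiv^{\Phi\cup\{Q\}}_{j,t}$. Replace every element by $t$ copies, and join all copies of $u$ to all copies of $v$ by $r$ whenever $r(u,v)$ holds. The result is $\Phi$-bisimilar to the original. The number of successors of any given type is now 0 or at least $t$. Hence this operation turns $\equiv^\Phi_{j,t}$ into $\equiv^{\Phi\cup\{Q\}}_{j,t}$. ■

### 4.2 Adding $\mathsf{Self}$ and $O$, and Removing $U$

**Lemma 4.5.** *If $U\in\Phi\subseteq\{I,Q,U\}$, then $\Phi\cup\{\mathsf{Self}\}$ is complete.*

*Proof.* Add a concept name $S_r$ for each role name $r$. For an interpretation $\mathcal F$ of the larger signature, let $\rho(\mathcal F)$ have domain $\Delta^{\mathcal F}\times\{0,1\}$. It has an $r$-edge from $(u,i)$ to $(v,1-i)$ whenever $r^{\mathcal F}(u,v)$, and an $r$-loop at $(u,i)$ whenever $u\in S_r^{\mathcal F}$. The old concept names are copied, and the constants lie in copy 0.

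The map $\rho$ is an FO transduction. A $\Phi$-bisimulation, applied within each copy, gives a $(\Phi\cup\{\mathsf{Self}\})$-bisimulation between the images. So a $(\Phi\cup\{\mathsf{Self}\})$-invariant formula $\varphi$ pulls back to a $\Phi$-invariant formula, which is equivalent to a $\Phi$-formula $\chi$.

Given $\mathcal I$, form $\mathcal F$ by interpreting $S_r$ as $\exists r.\mathsf{Self}$ and, if $Q\in\Phi$, deleting all loops. The projection $\rho(\mathcal F)\to\mathcal I$ is a $(\Phi\cup\{\mathsf{Self}\})$-bisimulation. Hence $\mathcal I\models\varphi$ iff $\mathcal F\models\chi$.

To evaluate $\chi$ in $\mathcal I$, replace $S_r$ by $\exists r.\mathsf{Self}$. If $Q\in\Phi$, read $\exists R$ as ${\geq}1\,R$ for $R\in\{r,r^-\}$, and replace each ${\geq}m\,R.C$, from the inside out, by

$$(B\sqcap{\geq}(m{+}1)\,R.C)\sqcup(\neg B\sqcap{\geq}m\,R.C),\qquad\text{where }B=\exists r.\mathsf{Self}\sqcap C.$$

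The result is equivalent to $\varphi$. ■

**Lemma 4.6.** *If $U\in\Phi$, $O\notin\Phi$ and $\{I,Q\}\not\subseteq\Phi$, then $\Phi\cup\{O\}$ is complete.*

*Proof.* The set $\Phi$ is complete by the preceding lemmas. Add a concept name $N_a$ for each individual name $a$. Call $\mathcal F$ *admissible* if $a^{\mathcal F}\in N_a^{\mathcal F}$ for all $a$, and any two sets $N_a^{\mathcal F}$ are equal or disjoint. Admissibility is expressed by a $\Phi$-formula.

For admissible $\mathcal F$, let $p$ send all of $N_a^{\mathcal F}$ to $b^{\mathcal F}$, where $b$ is the first name, in a fixed order, with $N_b^{\mathcal F}=N_a^{\mathcal F}$. Let $p$ fix all other elements. The interpretation $\rho(\mathcal F)$ has the image of $p$ as its domain, inherits the old concept names, and interprets each constant $c$ as $p(c^{\mathcal F})$. Each edge $(u,r,v)$ of $\mathcal F$ gives an edge $(p(u),r,p(v))$, except that when $Q\in\Phi$ we use only the edges with $p(u)=u$.

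Let $Z$ be a $\Phi$-bisimulation between admissible $\mathcal F$ and $\mathcal F'$, and put $Z_1=\{(p(u),p'(u')):Z(u,u')\}$. Since $Z$ is total and surjective, the same names $b$ are chosen on both sides, so $Z_1\subseteq Z$. The conditions for constants, concept names, $O$ and $U$ hold for $Z_1$. It remains to check edges.

- Case $Q\notin\Phi$: edges at unnamed elements are matched using $Z$. An edge at a named element comes from an edge at some $u\in N_b^{\mathcal F}$. This $u$ has a $Z$-partner in $N_b^{\mathcal F'}$, which provides a matching edge. The converse direction is symmetric.
- Case $Q\in\Phi$: then $I\notin\Phi$. For a pair in $Z_1\subseteq Z$, the bijection between successors provided by $Z$ respects every $N_b$. So it induces a bijection after merging.

Loops at unnamed elements are unchanged, and loops at named elements are matched because of the condition for $O$. So $Z_1$ is a $(\Phi\cup\{O\})$-bisimulation.

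Consequently, if $\varphi$ is $(\Phi\cup\{O\})$-invariant, then "$\mathcal F$ is admissible and $\rho(\mathcal F)\models\varphi$" is a $\Phi$-invariant FO formula. It is equivalent to a $\Phi$-formula $\chi$. Interpreting each $N_a$ as $\{a^{\mathcal I}\}$ gives an admissible $\mathcal F$ with $\rho(\mathcal F)=\mathcal I$. Hence substituting $\{a\}$ for $N_a$ in $\chi$ yields a formula equivalent to $\varphi$. ■

**Lemma 4.7.** *If $U\notin\Phi$ and $\Phi\cup\{U\}$ is complete, then $\Phi$ is complete.*

*Proof.* A $\Phi$-invariant formula is preserved by some $\equiv^{\Phi\cup\{U\}}_{n,t}$. Let $\mathcal I\equiv^\Phi_{2n,t}\mathcal I'$. It suffices to extend both interpretations so that the inclusions are $\Phi$-bisimulations and the extensions realize the same $(n,t)$-types.

- Case $O\notin\Phi$ or $I\in\Phi$: add to both sides disjoint copies of $\mathcal I$ and $\mathcal I'$ that contain no constants. The added elements have the same types on both sides. An old element $u$ has the same $(n,t)$-type as its copy, unless $O\in\Phi$ and $u$ is within distance $n$ of a named element. In that case $I\in\Phi$, and the $(2n,t)$-type of the named element ensures that the other side realizes the $(n,t)$-type of $u$.
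- Case $O\in\Phi$ and $I\notin\Phi$: the two sides satisfy the same equalities between individual names. Add to $\mathcal I$ a copy of the unnamed elements of $\mathcal I'$ with their outgoing edges, redirecting edges into $a^{\mathcal I'}$ to $a^{\mathcal I}$. Old elements get no new successors. By induction on $j\le n$, each added element keeps its $(j,t)$-type. So the extension realizes exactly the $(n,t)$-types realized in $\mathcal I$ or in $\mathcal I'$. Extend $\mathcal I'$ symmetrically. ■

Lemmas 4.2–4.6 cover the 14 sets in Theorem 4.1 that contain $U$, and Lemma 4.7 covers the other 14. This proves the theorem. Together with Theorem 3.1 it gives a dichotomy.

**Corollary 4.8.** *For a signature with a role name and an individual name, the following are equivalent:*

1. *$\{I,O,Q\}\not\subseteq\Phi$;*
2. *every $\Phi$-invariant FO formula is equivalent to a $\Phi$-formula;*
3. *some r.e. set of $\Phi$-invariant MSO formulas contains an equivalent of every $\Phi$-invariant FO formula.*

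## 5 Fixpoints in the Case with $I$ and $Q$

Without nominals, invariant FO is well behaved by Theorem 4.1. We now show that the expected theorem for MSO still fails when $I$ and $Q$ are present. Let $\mathcal L^\mu$ extend $\mathcal L_{IOQU\mathsf{Self}}$ by concept variables and least fixpoints $\mu Y.C$, where $Y$ occurs positively in $C$.

**Theorem 5.1.** *Suppose the signature contains a role name $r$. There is an $IQ$-invariant MSO formula that is equivalent to no Boolean combination of assertions $C(x)$ and $C(a)$ with $C$ in $\mathcal L^\mu$.*

The formula expresses the existence of a perfect matching. The averaging argument below is a standard one, close to that of Blass, Gurevich and Shelah [2]. We use a consequence of Hall's theorem: a bipartite multigraph has a perfect matching if its edges have non-negative weights that sum to 1 at every vertex.

*Proof.* Call an element *left* if it has no $r$-predecessor, and *right* if it has no $r$-successor. A *link* has exactly one predecessor, which is left, and exactly one successor, which is right. The MSO formula $\varphi(x)$ says that there is a set $M$ of links such that, in the connected $r$-component of $x$, each left element has exactly one successor in $M$ and each right element has exactly one predecessor in $M$.

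*Invariance.* Let an $IQ$-bisimulation relate $u$ to $u'$, and let $K$ and $K'$ be their components. Suppose that $M\subseteq K$ witnesses $\varphi(u)$. Partition the disjoint union of $K$ and $K'$ by $IQ$-equivalence. Each class meets both $K$ and $K'$. For classes $b$ and $c$, all elements of $b$ have the same number $d(b,c)$ of successors in $c$.

Give each link of class $c$ the weight $\omega(c)=|M\cap c|\,/\,|K\cap c|$. The predecessors of these links lie in a single class $b$, and $|K\cap c|=d(b,c)\,|K\cap b|$. So for each class $b$ of left elements,

$$\sum_c d(b,c)\,\omega(c)=\frac1{|K\cap b|}\sum_{c\,:\,d(b,c)>0}|M\cap c|=1,$$

where $c$ ranges over the classes of links. The same holds for right elements and their predecessors. Thus the weights sum to 1 at every left and every right element of $K'$, and $\varphi(u')$ holds.

*Inexpressibility.* For $p,q\ge1$ and $m=2(p+q)-1$, take a connected bipartite graph with levels $L_0,\dots,L_m$ and edges only between consecutive levels, as follows.

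- For $i<p$, each vertex of $L_{2i}$ has two neighbours in $L_{2i+1}$, and each vertex of $L_{2i+1}$ has one in $L_{2i}$.
- For $p\le i<p+q$, these two numbers are exchanged.
- For $i<p+q-1$, the edges between $L_{2i+1}$ and $L_{2i+2}$ form a perfect matching.

Such a graph exists: start with $|L_0|=2^q$ and pass to a component. We have $|L_m|=2^{p-q}|L_0|$, and the two sides of the graph differ in size by $|L_0|-|L_m|$. So there is no perfect matching if $p\ne q$.

If $p=q$, every level has at least $|L_0|$ vertices. Spread weight $|L_0|$ evenly over the edges between $L_{2i}$ and $L_{2i+1}$, and weight $|L_{2i+1}|-|L_0|$ evenly over those between $L_{2i+1}$ and $L_{2i+2}$. Each vertex receives total weight 1, so a perfect matching exists.

Form $\mathcal I_{p,q}$ by replacing each edge with a link directed from the even level to the odd level. Add one isolated element, denoted by all individual names, and leave all other symbols empty. For $u\in L_0$, we have $\mathcal I_{p,q}\models\varphi(u)$ iff $p=q$.

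Partition $\mathcal I_{p,q}$ into the levels, the sets of links between consecutive levels, and the isolated element. The number of successors or predecessors that an element of one class has in another depends only on the two classes, and is at most 2. The quotient with these multiplicities is a QS-interpretation in the sense of [7]. It is obtained from the word $0^p1^q$ by an FO transduction.

Regular roles can be eliminated by fixpoints, using $\exists R^*.C=\mu Y.(C\sqcup\exists R.Y)$. Every remaining constructor maps unions of classes to unions of classes, in a way that is MSO-definable on the quotient. This includes fixpoints, because their approximants are unions of classes. Hence, for any Boolean combination of $\mathcal L^\mu$ assertions, the words $0^p1^q$ for which it holds at the elements of $L_0$ form a regular language. But $\{0^p1^p:p\ge1\}$ is not regular. ■

## 6 Conclusions

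We have examined the converse of the invariance theorem of [7] over finite interpretations. For finite signatures with a role name and an individual name, the results are as follows.

- With inverse roles, nominals and counting, invariant MSO has no effective syntax. This remains so under any sufficiently large bound on treewidth, and with quantification over sets of edges.
- For these features, no DL with a decidable syntax and a computable translation into invariant MSO expresses all invariant FO properties, whatever recursive constructors it has.
- For the other 28 sets of features, Boolean combinations of concept assertions capture invariant FO.
- With inverse roles and counting, fixpoints do not capture invariant MSO, even without nominals.

We have not determined whether invariant MSO has an effective syntax when $I$ and $Q$ are present and $O$ is absent. By Theorem 5.1, such a syntax would have to express the existence of perfect matchings in bipartite graphs.
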